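\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\fd}{(\phi(\Ibf)|_{\sigma})^{(d)}_m}

\title{A Simple Proof of Exponentiality \\ for Real Structured State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured state space models (SSMs) with real diagonal transitions can express any linear time-invariant mapping over a finite horizon, but typically need exponentially large dimension or parameters to do so.
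This is the main theorem of Ran-Milo et al.\ (2024), a lower bound in terms of forward differences of the target's impulse response.
We prove it in a few lines, by testing the approximation against one polynomial and using $u(1-u)\le 1/4$.
The published statement has an off-by-one error, and can fail by a factor of four.
We prove the corrected statement, and show that the same argument gives the published bound at every choice of indices for which it is valid.
Changing the test polynomial strengthens all three published corollaries.
For the basic oscillatory mapping over a horizon~$t$, it gives the exact order of growth, $(1+\sqrt2)^t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Structured state space models} (\emph{SSMs}) are the linear recurrences inside sequence architectures such as S4~\cite{s4} and Mamba~\cite{mamba}.
Their state transition matrix is commonly diagonal, and its entries may be taken \emph{real} or \emph{complex}.
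Given enough dimensions, either choice can express any \emph{linear time-invariant} (\emph{LTI}) mapping up to a given time~$t$.

Ran-Milo et al.~\cite{source} showed that the two choices differ sharply in cost.
A complex SSM can match any bounded impulse response with moderate dimension and parameters.
In contrast, their main result (Theorem~2 therein) says that when a high-order forward difference of the impulse response is large, a real SSM must have dimension or parameter magnitude exponential in~$t$.
They call this phenomenon \emph{exponentiality}.
Their proof rests on four auxiliary lemmas, which pass to a second SSM, solve a maximization problem, estimate its value, and propagate the approximation error through repeated differencing.

Our first contribution is a proof that needs none of these lemmas.
We regard the impulse response as a linear functional on polynomials, so that a forward difference is its value at a single polynomial.
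The theorem then follows from one application of the triangle inequality and the fact that $u(1-u)\le1/4$.
An index in the published statement has to be shifted by one, since the identity mapping is otherwise a counterexample.
No valid case is lost: at every choice of indices, our argument gives the best possible leading factor.

Our second contribution concerns the three applications in~\cite{source}, namely the copy, random and oscillatory mappings.
Since the test polynomial is ours to choose, these can be treated without computing forward differences or estimating binomial coefficients.
Chebyshev polynomials give stronger bounds in all three cases, and a bound that is tight up to a constant factor in the last.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We adopt the setting of~\cite{source}.
Series are indexed by $\N=\{1,2,\ldots\}$, and $\Sbf_k$ is the $k$th element of a series~$\Sbf$.
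Its restrictions to odd and even positions are $\Sbf|_{\mathrm{odd}}=(\Sbf_1,\Sbf_3,\ldots)$ and $\Sbf|_{\mathrm{even}}=(\Sbf_2,\Sbf_4,\ldots)$.
Its \emph{forward differences} are given by $\Sbf^{(0)}=\Sbf$ and $\Sbf^{(d)}_m=\Sbf^{(d-1)}_{m+1}-\Sbf^{(d-1)}_m$.
We write $\odot$ for the entrywise product, and $p_k$ for the coefficient of~$x^k$ in a real polynomial~$p$.

\subsection{Structured State Space Models}

A \emph{real SSM of dimension~$n$} is a triplet $(A,B,C)$, where $A=\mathrm{diag}(a_1,\ldots,a_n)$ with $a_j\in(-1,1)$, $B\in\R^{n,1}$ and $C\in\R^{1,n}$.
It realizes the mapping $\phi_{n,(A,B,C)}(\cdot)$ that takes $(u(k))_{k\in\N}$ to $(y(k))_{k\in\N}$ via
\[
\mathbf{x}(0)=\mathbf{0},\qquad \mathbf{x}(k)=A\mathbf{x}(k-1)+Bu(k),\qquad y(k)=C\mathbf{x}(k).
\]
The quantity bounded from below in~\cite{source} is $n\|C^\top\odot B\|_\infty$.
We will bound the \emph{total weight}
\[
W:=\sum\nolimits_{j=1}^n|C_jB_j|\ \le\ n\|C^\top\odot B\|_\infty .
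\]

\subsection{Linear Time-Invariant Mappings}

An LTI mapping $\phi(\cdot)$ convolves its input with the \emph{impulse response} $\phi(\Ibf)$, where $\Ibf=(1,0,0,\ldots)$.
The impulse response of a real SSM is $(CB,CAB,CA^2B,\ldots)$.
For $\epsilon\ge0$ and $t\in\N$, the mapping $\phi_{n,(A,B,C)}(\cdot)$ \emph{$\epsilon$-approximates $\phi(\cdot)$ up to time~$t$} if
\begin{equation}\label{eq:approx}
\sum\nolimits_{k=0}^{t-1}\big|\phi(\Ibf)_{k+1}-CA^kB\big|\le\epsilon .
\end{equation}
When $\epsilon=0$, it \emph{matches} $\phi(\cdot)$ up to time~$t$.

\section{Theoretical Analysis}\label{sec:analysis}

Fix an LTI mapping $\phi(\cdot)$, a time $t\in\N$ and an error $\epsilon\ge0$.
Call $(d,m,\sigma)$ \emph{admissible} if $d,m\in\N$, $d+m\le\lfloor t/2\rfloor$ and $\sigma\in\{\mathrm{odd},\mathrm{even}\}$.
As printed, Theorem~2 of~\cite{source} asserts that a real SSM satisfying~\eqref{eq:approx} obeys, for all admissible triplets,
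\begin{equation}\label{eq:printed}
n\|C^\top\odot B\|_\infty\ \ge\ 2^{d+2\min\{d,m\}}\Big(2^{-d}\big|\fd\big|-\epsilon\Big).
\end{equation}
Section~\ref{sec:proof} proves the theorem in its corrected form, which has $\min\{d,m-1\}$ in the exponent.
Section~\ref{sec:strength} shows that a correction is necessary and that our proof loses nothing.
Section~\ref{sec:cases} turns to the applications.

\subsection{One Polynomial Certifies Exponentiality}\label{sec:proof}

Definition~\ref{def:functional} below turns the target into a functional on polynomials, and Lemma~\ref{lem:test} bounds this functional.
Theorem~\ref{thm:main} is the lemma applied to one polynomial.

\begin{definition}\label{def:functional}
The \emph{moment functional} of $\phi(\cdot)$ is the linear functional $\Lambda$ on real polynomials with $\Lambda(x^k)=\phi(\Ibf)_{k+1}$ for all $k\ge0$.
\end{definition}

\begin{lemma}\label{lem:test}
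If a real SSM satisfies~\eqref{eq:approx}, then every polynomial $p$ of degree less than~$t$ has
\[
|\Lambda(p)|\ \le\ W\max_{|x|\le1}|p(x)|+\epsilon\max_k|p_k| .
\]
\end{lemma}
\begin{proof}
Apply the triangle inequality to
\[
\Lambda(p)=\sum_{j=1}^n C_jB_j\,p(a_j)+\sum_{k=0}^{t-1}p_k\big(\phi(\Ibf)_{k+1}-CA^kB\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
If a real SSM satisfies~\eqref{eq:approx}, then for every admissible $(d,m,\sigma)$:
\begin{equation}\label{eq:main}
n\|C^\top\odot B\|_\infty\ \ge\ W\ \ge\ 2^{d+2\min\{d,m-1\}}\Big(2^{-d}\big|\fd\big|-\epsilon\Big).
\end{equation}
\end{theorem}
\begin{proof}
The $m$th element of $\phi(\Ibf)|_\sigma$ is $\Lambda(x^s)$, where $s=2m-2$ for $\sigma=\mathrm{odd}$ and $s=2m-1$ for $\sigma=\mathrm{even}$.
Increasing $m$ by one multiplies the argument of $\Lambda$ by~$x^2$, so each forward difference multiplies it by $x^2-1$.
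Thus $\fd=\Lambda(p)$ for
\[
p(x):=x^s(x^2-1)^d .
\]
This polynomial has degree $s+2d<t$, and its nonzero coefficients $\pm\binom{d}{j}$ have magnitude at most~$2^d$.
By Lemma~\ref{lem:test},
\begin{equation}\label{eq:key}
\big|\fd\big|\le\mu W+2^d\epsilon,\qquad\text{where }\mu:=\max_{|x|\le1}|p(x)| .
\end{equation}
With $r=\min\{d,m-1\}$, we have $|p(x)|\le\big(x^2(1-x^2)\big)^r\le4^{-r}$ on $[-1,1]$.
Hence $\mu\le4^{-r}$, and rearranging~\eqref{eq:key} gives~\eqref{eq:main}.
\end{proof}

This is the entire proof. It uses nothing from the remainder of the paper.

\subsection{The Proof Loses No Strength}\label{sec:strength}

The bounds in~\eqref{eq:printed} and~\eqref{eq:main} coincide when $m>d$, and differ by a factor of four otherwise.
Both have the form
\begin{equation}\label{eq:kappa}
n\|C^\top\odot B\|_\infty\ \ge\ \kappa\Big(\big|\fd\big|-2^d\epsilon\Big)
\end{equation}
for some $\kappa>0$.
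Proposition~\ref{prop:optimal} below shows that every valid bound of this form is a consequence of~\eqref{eq:key}.
In particular, taking $\kappa=4^{\min\{d,m\}}$, our proof establishes~\eqref{eq:printed} exactly as printed at every triplet for which it is valid.

\begin{proposition}\label{prop:optimal}
Fix $n,t\in\N$, $\kappa>0$ and an admissible $(d,m,\sigma)$, and let $\mu$ be as in~\eqref{eq:key}.
Then~\eqref{eq:kappa} holds for all $\phi(\cdot)$, $\epsilon$ and real SSMs of dimension~$n$ satisfying~\eqref{eq:approx}, if and only if $\kappa\mu\le1$.
\end{proposition}
\begin{proof}
If $\kappa\mu\le1$, then by~\eqref{eq:key} the right-hand side of~\eqref{eq:kappa} is at most $\kappa\mu W\le W$.
Conversely, for $a\in(-1,1)$, set $a_j=a$, $B_j=1/n$ and $C_j=1$ for all~$j$.
Let $\phi(\cdot)$ be the mapping this SSM realizes, and let $\epsilon=0$.
Then $\Lambda$ is evaluation at~$a$, so~\eqref{eq:kappa} reads $1\ge\kappa|p(a)|$.
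Taking the supremum over~$a$ gives $1\ge\kappa\mu$.
\end{proof}

\paragraph{Necessity of the correction.}
The SSM in the last proof refutes~\eqref{eq:printed} for every $n$ and every $t\ge4$.
With $a=0$ it realizes the identity mapping, and~\eqref{eq:printed} at $(1,1,\mathrm{odd})$ reads $1\ge4$.
The factor of four therefore cannot be replaced by a smaller constant.
Nor is the failure confined to small indices: with $a=1/\sqrt2$ and any $d=m$, inequality~\eqref{eq:printed} reads $1\ge2$ for $\sigma=\mathrm{odd}$ and $1\ge\sqrt2$ for $\sigma=\mathrm{even}$.

The cause is a clash of conventions in~\cite{source}.
The lemma there on differences of geometric series counts positions from zero, whereas the theorem counts them from one.
Since $m-1$ is the position counted from zero, \eqref{eq:main} is the bound that the original argument supports.\footnote{%
Reading~\eqref{eq:printed} with positions counted from zero requires a different correction.
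The admissible range then reaches element $2\lfloor t/2\rfloor+2>t$ of $\phi(\Ibf)$, which~\eqref{eq:approx} does not constrain.
For all differences that stay within time~$t$, our proof gives this reading verbatim, as it only needs $\deg p<t$.}

\subsection{Chebyshev Polynomials Strengthen the Special Cases}\label{sec:cases}

Corollaries~\ref{cor:copy}, \ref{cor:random} and~\ref{cor:osc} below apply Lemma~\ref{lem:test} to the Chebyshev polynomials $T_k$, defined by $T_k(\cos\theta)=\cos k\theta$.
These are bounded by one on $[-1,1]$, yet $T_k$ has a coefficient of magnitude at least~$2^{k-1}$.
Each corollary implies the corollary of the same number in~\cite{source} (see Table~\ref{tab:cases}), so the published applications remain true as printed.
We write $\rho:=1+\sqrt2$.

\begin{table}[h]
\centering
\caption{The test polynomial argument allows at least as much error as~\cite{source}, and gives larger lower bounds on $n\|C^\top\odot B\|_\infty$.
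The results of~\cite{source} assume $t\ge9$ for the copy mapping and $t\ge8$ for the random mapping.}
\label{tab:cases}
\vspace{1mm}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\textbf{Ran-Milo et al.~\cite{source}}} & \multicolumn{2}{c}{\textbf{This paper}}\\
\textbf{Mapping} & Largest $\epsilon$ & Bound & Largest $\epsilon$ & Bound\\
\midrule
Copy & $1/(8\sqrt t)$ & $2^{t/2}/(32\sqrt t)$ & $1/2$ & $2^{t/2}/8$\\
Random & $\alpha\sqrt{\delta/t}$ & $2^{t/2}\alpha\sqrt\delta/(8\sqrt t)$ & $\alpha\sqrt\delta/2$ & $2^{t}\alpha\sqrt\delta/16$\\
Oscillatory & $1/2$ & $2^{3t/4-4}$ & $1/2$ & $\rho^{2\lceil t/2\rceil-3}/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:copy}
Let $\phi(\cdot)$ delay its input by $k=\lfloor(t-1)/2\rfloor$ steps, and let $\epsilon\le1/2$.
Then every real SSM satisfying~\eqref{eq:approx} has $W\ge2^{t/2}/8$.
\end{corollary}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:copy})]
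Here $\Lambda$ reads off the coefficient of~$x^k$.
We multiply $T_k$ by the power of~$x$ that moves its largest coefficient to this position.
\end{proof}

\begin{corollary}\label{cor:random}
Let $t\ge2$, $\alpha>0$, $\delta\in(0,1)$ and $\epsilon\le\alpha\sqrt\delta/2$.
Draw the elements of $\phi(\Ibf)$ independently and uniformly from $[-\alpha,\alpha]$.
Then, with probability at least $1-\delta$, every real SSM satisfying~\eqref{eq:approx} has $W\ge2^t\alpha\sqrt\delta/16$.
\end{corollary}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:random})]
The variables $\Lambda(T_{t-2})$ and $\Lambda(T_{t-1})$ are independent, and each is small with probability at most~$\sqrt\delta$.
\end{proof}

\begin{corollary}\label{cor:osc}
Let $\phi(\Ibf)=(1,0,-1,0,1,0,-1,0,\ldots)$ and $\epsilon\le1/2$.
Then every real SSM satisfying~\eqref{eq:approx} has $W\ge\rho^{2\lceil t/2\rceil-3}/2$.
\end{corollary}
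\begin{proof}[Proof sketch (proof in Appendix~\ref{app:osc})]
For even~$k$, the coefficients of $T_k$ alternate in step with the impulse response, so there is no cancellation in $\Lambda(T_k)$.
\end{proof}

Proposition~\ref{prop:upper} below matches Corollary~\ref{cor:osc}.
Together they show that, for the oscillatory mapping and any $\epsilon\le1/2$, the infimum of $n\|C^\top\odot B\|_\infty$ over real SSMs satisfying~\eqref{eq:approx} is $\Theta(\rho^t)$.

\begin{proposition}\label{prop:upper}
If $|\phi(\Ibf)_k|\le\alpha$ for all $k\le t$, then some real SSM of dimension $n=t$ matches $\phi(\cdot)$ up to time~$t$ and has $n\|C^\top\odot B\|_\infty\le\sqrt2\,\alpha\rho^t$.
\end{proposition}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:upper})]
We place the roots of $T_t$ on the diagonal of~$A$, and obtain~$B$ from $\Lambda(T_0),\ldots,\Lambda(T_{t-1})$ by a discrete cosine transform.
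\end{proof}

\section{Related Work}\label{sec:related}

The theorem, and the insight that real decaying exponentials have small forward differences, are due to Ran-Milo et al.~\cite{source}.
Theirs is the only earlier proof we are aware of.
It relies on four lemmas (see Appendices~C.3 and~D therein):
\emph{(i)}~each restriction of the impulse response is realized by an auxiliary SSM with non-negative transitions and no larger weights;
\emph{(ii)}~the largest possible difference of a geometric series is located by differentiation;
\emph{(iii)}~the resulting maximum is bounded by a power of four;
and
\emph{(iv)}~the error is tracked through repeated differencing by induction.
In our proof, parity is only a factor of~$x$ in the test polynomial, so no auxiliary SSM is built.
The inequality $u(1-u)\le1/4$, which~\cite{source} uses at the maximizer, is applied pointwise, so no maximizer is sought.
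The error is accounted for once, in Lemma~\ref{lem:test}.
For the copy and random mappings, \cite{source} further uses estimates of central binomial coefficients based on Stirling's formula, which we avoid.
Our use of anti-concentration and of the independence of the two parities in Corollary~\ref{cor:random} follows~\cite{source}.

The ingredients of our argument are classical.
Treating a sequence as a functional on polynomials, with differences corresponding to $x^m(1-x)^d$, comes from the Hausdorff moment problem~\cite{hausdorff,hildebrandt}.
With $\epsilon=0$, Lemma~\ref{lem:test} is the usual bound on an integral by the total variation of a signed measure.
In sequence modeling, the closest idea is that of Marsden and Hazan~\cite{marsden}.
They observe that convolving the output of a linear dynamical system with the coefficients of a polynomial applies the polynomial to the transition matrix, that differencing is a special case, and that Chebyshev polynomials are a good choice.
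They use this for upper bounds on regret, whereas we use it for lower bounds on parameters.

Orvieto et al.~\cite{orvieto} earlier explained benefits of complex eigenvalues through the conditioning of Vandermonde matrices.
Exponential ill-conditioning with real nodes is well studied~\cite{gautschi,beckermann}, and the constant $1+\sqrt2$ is familiar from that literature.

\section{Limitations}\label{sec:limit}

Three points delimit our results.
First, we do not prove~\eqref{eq:printed} at all admissible triplets, because it is false at some of them.
We prove it wherever it is valid, and within the unavoidable factor of four elsewhere.
Second, we treat the main theorem of~\cite{source} and its corollaries, and do not revisit the other results of that paper, on expressiveness, gradient descent and precision.
Third, we establish the exact order of growth only for the oscillatory mapping.
The bounds in Corollaries~\ref{cor:copy} and~\ref{cor:random} were chosen for the brevity of their proofs.

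\section{Discussion}\label{sec:discuss}

A real SSM acts on a polynomial through its values on $[-1,1]$, whereas the target acts on it through its coefficients.
Exponentiality arises because a polynomial can be exponentially smaller on this interval than its coefficients are.
Complex SSMs escape the argument, since their eigenvalues range over the unit disk, and no coefficient of a polynomial exceeds its supremum on the disk in magnitude.

Beyond the triangle inequality and $\binom dj\le2^d$, the only estimate in our proof of Theorem~\ref{thm:main} is $|x^s(x^2-1)^d|\le4^{-\min\{d,m-1\}}$ on $[-1,1]$.
This estimate is the theorem itself in the case $n=1$ and $\epsilon=0$, so every proof has to supply it.

\appendix

\section{Deferred Proofs}\label{app:proof}

This appendix serves Section~\ref{sec:cases} only.

\subsection{Setup for the Proofs}

The Chebyshev polynomials satisfy $T_0=1$, $T_1=x$ and $T_{k+1}=2xT_k-T_{k-1}$.
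By induction, $T_k$ has degree~$k$, its leading coefficient is at least $2^{k-1}$, and it involves only the powers $x^{k-2j}$, with respective signs $(-1)^j$.
Let $h_k$ and $\ell_k$ be the maximum and the sum of the magnitudes of its coefficients.
The sign pattern rules out cancellation in the recurrence, so $\ell_{k+1}=2\ell_k+\ell_{k-1}$, with $\ell_0=\ell_1=1$.
Since $\rho^2=2\rho+1$, we obtain for all $k\ge0$:
\begin{equation}\label{eq:cheb}
2^{k-1}\le h_k\le\ell_k,\qquad \rho^{k-1}\le\ell_k\le\rho^k .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:copy}}\label{app:copy}

The impulse response is one at position $k+1$ and zero elsewhere, so $\Lambda(p)=p_k$.
Choose $j\le k$ such that the coefficient of $x^j$ in $T_k$ has magnitude~$h_k$, and set $p=x^{k-j}T_k$.
Then $\deg p\le2k<t$, $|p|\le1$ on $[-1,1]$, and $|\Lambda(p)|=h_k$ is the largest magnitude of a coefficient of~$p$.
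Lemma~\ref{lem:test} gives $h_k\le W+\epsilon h_k$.
By~\eqref{eq:cheb} and $k\ge t/2-1$, it follows that $W\ge h_k/2\ge2^{k-2}\ge2^{t/2}/8$.
\qed

\subsection{Proof of Corollary~\ref{cor:random}}\label{app:random}

Let $k\in\{t-2,t-1\}$.
Separating a largest coefficient of $T_k$ writes $\Lambda(T_k)$ as a variable uniform on $[-\alpha h_k,\alpha h_k]$ plus an independent variable.
Conditioning on the latter gives
\[
\Pr\big[\,|\Lambda(T_k)|\le\alpha\sqrt\delta\,h_k\,\big]\le\sqrt\delta .
\]
The polynomials $T_{t-2}$ and $T_{t-1}$ have no power of~$x$ in common, so these two events are independent.
With probability at least $1-\delta$, one of the two values of~$k$ therefore has $|\Lambda(T_k)|>\alpha\sqrt\delta\,h_k$.
In that case Lemma~\ref{lem:test} and~\eqref{eq:cheb} give, for every real SSM satisfying~\eqref{eq:approx},
$W\ge(\alpha\sqrt\delta-\epsilon)h_k\ge\alpha\sqrt\delta\,2^{k-2}\ge2^t\alpha\sqrt\delta/16$.
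\qed

\subsection{Proof of Corollary~\ref{cor:osc}}\label{app:osc}

Let $k=2\lceil t/2\rceil-2$, the largest even integer below~$t$.
The coefficient of $x^{k-2j}$ in $T_k$ has sign $(-1)^j$, and $\Lambda(x^{k-2j})=(-1)^{k/2-j}$.
Hence $|\Lambda(T_k)|=\ell_k$.
Lemma~\ref{lem:test} and~\eqref{eq:cheb} give $W\ge\ell_k-\epsilon h_k\ge\ell_k/2\ge\rho^{k-1}/2$.
\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For $j=1,\ldots,t$, let $\theta_j=(2j-1)\pi/(2t)$ and set
\[
a_j=\cos\theta_j\in(-1,1),\qquad C_j=1,\qquad
B_j=\frac1t\Big(\Lambda(T_0)+2\sum_{k=1}^{t-1}\Lambda(T_k)\cos k\theta_j\Big).
\]
For integers $0<r<2t$ we have $\sum_j\cos r\theta_j=\sin(r\pi)\big/\big(2\sin\frac{r\pi}{2t}\big)=0$.
By the product formula for cosines, for $0\le k,l<t$ the sum $\sum_j\cos k\theta_j\cos l\theta_j$ thus equals $t$ if $k=l=0$, equals $t/2$ if $k=l>0$, and vanishes otherwise.
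Consequently $CT_l(A)B=\sum_jB_j\cos l\theta_j=\Lambda(T_l)$ for all $l<t$.
Since $T_0,\ldots,T_{t-1}$ span the polynomials of degree less than~$t$, we get $CA^kB=\Lambda(x^k)=\phi(\Ibf)_{k+1}$ for all $k<t$.
Finally, $|\Lambda(T_k)|\le\alpha\ell_k\le\alpha\rho^k$ for $k<t$ by~\eqref{eq:cheb}, so
$t|B_j|\le2\alpha\sum_{k=0}^{t-1}\rho^k\le2\alpha\rho^t/(\rho-1)=\sqrt2\,\alpha\rho^t$.
\qed

\end{document}
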